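# The largest iid local sample for nonparametric conditional inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order statistic methods for a conditional quantile treat the outcomes observed near $x_0$ as an iid sample from the law of $Y$ given $X=x_0$. Such local samples cannot exploit more than two derivatives in $x$, or more than one across a boundary. We determine whether any use of the data can do better. For a conditional density with smoothness $s$ in $x\in\mathbb R^d$ and $t$ in $y\in\mathbb R^q$, we find the exact order, for all $1\le k\le n$, of the smallest total variation error with which $n$ observations can be turned into $k$ iid draws from the conditional law. If $t\ge q/2$, the error vanishes exactly when $k=o(n^{2s/(2s+d)})$, for every $s$, at both interior and boundary points. The draws can be chosen from among the observed outcomes. Exact iid procedures therefore become conditional procedures whose precision approaches the optimal nonparametric rate. If $t<q/2$, the limitation partly persists for every method, with an explicit exponent. As an application, we remove the cap on the bias order in the coverage error rates of Goldman and Kaplan (2017).

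## 1 Introduction

An iid sample supports many exact procedures, including order statistic confidence intervals (CIs), confidence bands for a distribution, and permutation tests. When the distribution of interest conditions on a continuous regressor, no such sample is observed. This paper asks how large an iid sample can be extracted from regression data.

Goldman and Kaplan (2017) use the outcomes whose regressors lie within distance $h$ of $x_0$. This local sample is iid, so the fractional order statistic CI of Hutson (1999) keeps its high-order accuracy. The sample's distribution has bias of order $h^b$, and $b\le2$ however smooth the model is. They identify this restriction, which comes from the uniform kernel, as the main theoretical limit of their method. Local polynomials have smaller bias, but they use negative weights, and a sample with negative weights is not an iid sample.

We allow any randomized rule that turns $n$ observations into $k$ values. Its error is the total variation distance from $k$ iid draws from the conditional law at $x_0$. Theorem 1 gives the minimax error up to constants for every $k$ and $n$.

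The answer depends on smoothness in the *outcome*, which plays no role in the usual bias calculation. For a scalar outcome, half a derivative in $y$ removes the restriction entirely. One can then extract any $k=o(n^{2s/(2s+d)})$ draws, so $k^{-1/2}$ comes arbitrarily close to the optimal pointwise rate $n^{-s/(2s+d)}$ of Stone (1980). With no smoothness in $y$, no rule improves on the rate of a suitably shaped window with positive weights. Between these cases the exponent changes continuously.

The closest earlier results concern nearest neighbors. Using a representation of Kaufmann and Reiss (1992), Falk, Hüsler, and Reiss (2010, Theorem 3.5.2) obtain error $O(k^{1/2}(k/n)^{2/d})$ at interior points, which allows $k=o(n^{4/(4+d)})$. Bugni, Canay, and Kim (2026) call the iid sample the *ideal experiment* and use its approximation to transfer finite-sample guarantees. Under quadratic mean differentiability, they obtain error $O(k^{1/2}(k/n)^{1/d})$, including at boundary points, which allows $k=o(n^{2/(2+d)})$. These results allow more general outcome distributions than ours, but they analyze one particular rule. Their two exponents reappear below as the optimal exponents at an interior point and at a corner when $t=0$. Both are exceeded as soon as $t>0$ and there is additional smoothness in $x$.

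Local polynomial inference for particular functionals is developed by Chaudhuri (1991), Fan and Liu (2016), and Calonico, Cattaneo, and Farrell (2018). That approach requires a distributional approximation for each statistic. A total variation bound covers all statistics at once.

Several ideas in the proofs come from elsewhere. The criterion is the deficiency of Le Cam (1964). Work on sample amplification showed that producing samples can be easier than learning their distribution (Axelrod et al., 2020, 2022). A smoothness threshold of one half also governs asymptotic equivalence with white noise (Nussbaum, 1996; Brown and Zhang, 1998). Our rule is rejection sampling with a random, nearly unbiased acceptance probability, in the spirit of Bernoulli factories (Keane and O'Brien, 1994) and the reductions of Lou, Bresler, and Pananjady (2024). It uses positive moment-matching weights as in Hall, Wolff, and Yao (1999), truncated products of projection kernels as in Robins et al. (2008), and a recursion familiar from parking on trees (Goldschmidt and Przykucki, 2019).

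Section 2 states the main result, Section 3 gives the construction, and Section 4 applies it to conditional quantiles. All proofs are in the appendix.

Throughout, $\mathrm{TV}$ is total variation distance, $\asymp$ denotes exact order, and matrices are underlined. Positive constants $c$ and $C$ may change between lines but do not depend on $n$, $k$, or the distribution of the data. PDF abbreviates probability density function, and CPE is the absolute coverage probability error. We often use the following consequence of Pinsker's inequality:
$$
\mathrm{TV}\Bigl(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Bigr)^2\le\frac12\sum_i\chi^2(\mu_i,\nu_i).\tag{1}
$$

## 2 Local sample theory

Let $\mathcal X=[0,1]^{d_0}\times[-1,1]^{d-d_0}$, $\mathcal Y=[0,1)^q$, and $x_0=0$. The point $x_0$ is interior if $d_0=0$, on a face if $d_0=1$, and at a corner if $d_0=d$. Let $U$ be uniform on $\mathcal X$.

For $s>0$, put $r=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of $g$ of orders $0,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. Fix $s>0$, $t\ge0$, $L\ge2$, and an integer $j_0\ge0$.

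**Assumption 1.** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are iid on $\mathcal X\times\mathcal Y$, and $P(X\in E)\ge P(U\in E)/L$ for every Borel set $E$.

**Assumption 2.** The conditional PDF $f(y;x)$ of $Y$ given $X=x$ satisfies $1/L\le f\le L$, and $\|f(y;\cdot)\|_{C^s(\mathcal X)}\le L$ for every $y$.

**Assumption 3.** If $t>0$, then $\|f(\cdot;x)\|_{C^t(I)}\le L$ for every $x$ and every dyadic cube $I\subset\mathcal Y$ of side $2^{-j_0}$.

No smoothness of the distribution of $X$ is assumed. Because Assumption 3 is piecewise, it holds for every $t$ when a finitely supported outcome is spread uniformly over cubes.

The piecewise form also accommodates quantiles of an unbounded scalar outcome. Map a fixed interval containing the quantile affinely onto $[1/4,3/4)$, and replace smaller and larger outcomes by uniform draws from $[0,1/4)$ and $[3/4,1)$. The assumptions then concern only the PDF on that interval and the two tail probabilities.

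Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. For $P\in\mathcal P$, let $P_0$ be the law with PDF $f_0=f(\cdot;0)$.

**Definition 1** (deficiency). A *rule* $T$ is a Markov kernel from $(\mathcal X\times\mathcal Y)^n$ to $\mathcal Y^k$. It may depend on $\mathcal P$ but not on $P$. Define
$$
\delta_{n,k}=\inf_T\,\sup_{P\in\mathcal P}\mathrm{TV}\bigl(TP^n,\,P_0^k\bigr).
$$

Let $m_j=\min\{s,1\}$ for $j\le d_0$ and $m_j=\min\{s,2\}$ for $j>d_0$. This is the bias order that positive weights can reach in coordinate $j$. Let $m=d/\sum_jm_j^{-1}$ be the harmonic mean, so $m\le s$. Define
$$
h=(k/n)^{1/d},\qquad \omega=\frac{t}{(d+m)t+qs},\qquad \ell=\max\bigl\{h,\,(h^m/n)^{\omega}\bigr\},\qquad \rho_{n,k}=\sqrt k\,h^m\ell^{\,s-m}.\tag{2}
$$

**Theorem 1.** *For all $1\le k\le n$,*
$$
c\min\{1,\rho_{n,k}\}\le\delta_{n,k}\le C\min\{1,\rho_{n,k}\}.
$$
*The upper bound is attained by a rule that returns $k$ of the observed outcomes.*

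The quantity $h^m\ell^{s-m}$ is the bias left when a positive average at scale $h$ is corrected using a window of scale $\ell$. We have $\ell=h$ exactly when $k^{-t/q}\le h^s$. In that case the bias is $h^s$, as for a local polynomial.

**Corollary 2.** *For any sequence $1\le k_n\le n$, $\delta_{n,k_n}\to0$ if and only if $k_n=o(n^\kappa)$, where*
$$
\kappa=\frac{2s(d+m+m\gamma)}{d(d+3m)+2ms+(d+2m)s\gamma},\qquad \gamma=\max\{2,q/t\},\tag{3}
$$
*and $\kappa=2m/(2m+d)$ if $t=0$. If $t\ge q/2$ or $m=s$, then $\kappa=2s/(2s+d)$. Otherwise $\kappa$ is strictly smaller.*

For $t=0$ and $s\ge2$, the exponent is $4/(4+d+d_0)$. This equals the two nearest-neighbor exponents in Section 1 when $d_0=0$ and $d_0=d$. Table 1 gives further examples.

**Table 1.** The exponent $\kappa$ when $d=q=1$.

| Location of $x_0$ | $s$ | $t=0$ | $t=1/4$ | $t\ge1/2$ |
|---|---|---|---|---|
| boundary | 2 | 2/3 | 3/4 | 4/5 |
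| boundary | 3 | 2/3 | 18/23 | 6/7 |
| interior | 2 | 4/5 | 4/5 | 4/5 |
| interior | 4 | 4/5 | 88/103 | 8/9 |

The threshold $q/2$ has a simple interpretation. An observation can act with negative weight by causing another observation with a similar outcome to be discarded. Among $k$ outcomes, neighbors are about $k^{-1/q}$ apart. Each such decision therefore has bias of order $k^{-t/q}$, which accumulates to $k^{1/2-t/q}$ in total variation.

## 3 Constructing the local sample

Fix $\epsilon>0$ and suppose $k\le n^{1-\epsilon}$. Constants in this section may depend on $\epsilon$, and the construction is described for large $n$. It uses four tuning constants, chosen in this order: a large integer $K$, a small $c_1$, a large $B$, and a large $A$.

We take *candidates* from a small window and accept or reject each one. Each decision uses $K$ *helpers*, which are observations from a wider window with outcomes close to the candidate's. No helper is used twice, so the decisions are conditionally independent.

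### 3.1 Setup and bias

The first lemma removes the effect of the unknown distribution of $X$.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $\underline D$ be diagonal with entries in $(0,1]$, and let $n\det\underline D\ge C_1N$. On an observable event of probability at least $1-Ce^{-cN}$, one can select $N$ of the $n$ observations, written $(\underline DZ_i,Y_i)$ with $Z_i\in\mathcal X$, such that conditional on that event:*

1. *the pairs $(Z_i,Y_i)$ are iid;*
2. *$Y_i$ given $Z_i$ has PDF $f(\cdot;\underline DZ_i)$;*
3. *$Z_i$ and $U$ have the same moments through order $2r$.*

Split the data into two parts of size $n'=\lfloor n/2\rfloor$. Call the case $t=0$ or $m=s$ the *uncorrected case*. Put $\bar\ell=1$ in that case and $\bar\ell=A\ell$ otherwise. Define
$$
\bar h=(16C_1k/n')^{1/d},\qquad \lambda=(\bar h/\bar\ell)^m,\qquad \underline S=\operatorname{diag}\bigl(\lambda^{1/m_1},\dots,\lambda^{1/m_d}\bigr),\qquad N=\lfloor n'\bar\ell^{\,d}/C_1\rfloor .
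$$

Since $\det(\bar\ell\underline S)=\bar h^d$, Lemma 3 with $\underline D=\bar\ell\underline S$ gives $16k$ outcomes from the first part. These supply the candidates, and their PDF is denoted $f_*$. Applied to the second part with all entries of $\underline D$ equal to $\bar\ell$, the lemma gives $N$ helpers $(Z,Y')$.

Let $u$ and $w$ be the polynomials of degree at most $r$ such that, for every polynomial $Q$ of degree at most $r$,
$$
E[u(U)Q(U)]=E\,Q(\underline SU),\qquad \lambda E[w(U)Q(U)]=Q(0)-E\,Q(\underline SU).\tag{4}
$$
Both are known. For $v\in\{1,u,w\}$, let $g_v(y)=E[v(Z)f(y;\bar\ell Z)]$, with $Z$ from a helper.

**Lemma 4.** *The polynomials $u$ and $w$ are bounded on $\mathcal X$ uniformly in $\lambda\in(0,1]$. In the uncorrected case, $\|f_*-f_0\|_\infty\le C\lambda$. Otherwise, for large $n$, we have $g_u\ge1/(2L)$ and*
$$
\bigl\|f_*\,(1+\lambda g_w/g_u)-f_0\bigr\|_\infty\le C\lambda\bar\ell^{\,s}.
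$$

We would therefore like to accept a candidate $y$ with probability
$$
a_*(y)=\tfrac12\{1+\lambda g_w(y)/g_u(y)\}.
$$
It is enough to have a bounded random variable whose mean is close to $a_*(y)$. Its variance need not be small.

### 3.2 The acceptance probability

Here and in Section 3.3, $t>0$ and $m<s$. Let $\eta_0$ be the power of two with $B\le N\eta_0^q<2^qB$. A *level-$i$ cube* is a dyadic cube of side $\eta_i=2^i\eta_0$, for $i=0,\dots,i_1$, where $\eta_{i_1}=2^{-j_0}$. The target accuracy is
$$
\beta=(\lambda/N)^{t/q}\le C\ell^s.\tag{5}
$$
The inequality follows from $\ell^{\,d+m+qs/t}\ge h^m/n$.

From (2), $n^{-1/d}\le h\le\ell\le n^{-\min\{\epsilon/d,\,\omega\}}$. Also $n\ell^d\ge n^{1-\omega(d+m)}$, where $\omega(d+m)<1$. Hence there are $c_2,C_2>0$, not depending on $A$ or $B$, such that for large $n$,
$$
\bar\ell+\eta_0^{\min\{t,1\}}+N^{-1}\le n^{-c_2},\qquad \lambda\beta\ge n^{-C_2}.\tag{6}
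$$
Fix an integer $K\ge\max\{2t,C_2/c_2\}$. We also have $\lambda\le CA^{-m}$ and $k/N\le CA^{-d}$ with $C$ free of $A$, so a large $A$ makes both small.

Let $y$ lie in a level-$i$ cube $I$, and let $I=I_0\supset I_1\supset\cdots$ be the successive dyadic cubes containing $y$. Let $\Pi_\nu(y,y')$ be the kernel of the orthogonal projection in $L^2(I_\nu)$ onto polynomials of degree less than $t$, set to zero for $y'\notin I_\nu$. With $\Pi_{-1}=0$, put
$$
\Delta_\nu(y')=|I|\,\{\Pi_\nu(y,y')-\Pi_{\nu-1}(y,y')\}.
$$

For $\boldsymbol\nu\in\{0,1,\dots\}^j$, write $|\boldsymbol\nu|$ for the sum of its entries. Let $\mathcal N_j$ consist of

- the $\boldsymbol\nu$ with at most one nonzero entry and $\lambda2^{q|\boldsymbol\nu|}\le c_1$, and
- the $\boldsymbol\nu$ with at least two nonzero entries and $\lambda2^{q|\boldsymbol\nu|}\le N^{-1/2}$.

Given helpers $(Z_1,Y_1'),\dots,(Z_K,Y_K')$, define
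$$
\hat G=\sum_{j=1}^K(-1)^{j-1}\binom Kj\sum_{\boldsymbol\nu\in\mathcal N_j}w(Z_1)\Delta_{\nu_1}(Y_1')\prod_{l=2}^ju(Z_l)\Delta_{\nu_l}(Y_l').\tag{7}
$$

**Lemma 5.** *Let the $K$ helpers be iid from the helper distribution conditioned on $Y'\in I$. If $c_1$ is small enough, $\lambda\le c_1$, and $n$ is large, then*
$$
|\lambda\hat G|\le1,\qquad \bigl|E\hat G-g_w(y)/g_u(y)\bigr|\le C2^{Ki}\beta .
$$

Helpers are about $N^{-1/q}$ apart, but (7) resolves the finer scale $(\lambda/N)^{1/q}$. It does so by giving large weight to a helper that happens to be unusually close. This is permitted because $\hat G$ is multiplied by $\lambda$.

### 3.3 Assigning helpers

**Definition 2** (steps to compute the local sample).

1. Draw a $\mathrm{Poisson}(8k)$ number and take that many of the $16k$ outcomes as candidates.
2. Deal helpers into disjoint pools $i=0,\dots,i_1$ with independent $\mathrm{Poisson}(2^{-i-2}N)$ sizes.
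3. Start each candidate in the level-0 cube containing it. In each level-$i$ cube, form disjoint groups of $K$ from the pool-$i$ helpers whose outcomes lie there. Give one group to each waiting candidate while groups last, using index order throughout. Send the remaining candidates to the parent cube.
4. Compute $\hat G$ for each candidate from its own group and the cube that served it. Set $\hat G=0$ if it is still unserved after level $i_1$. Accept it with probability $(1+\lambda\hat G)/2$.
5. Return the first $k$ accepted candidates. Report failure if any of the lists above is too short.

In the uncorrected case, steps 2 and 3 are skipped and $\hat G=0$.

Let $R_j$ be the level at which candidate $j$ is served, with $R_j=i_1+1$ if it is never served.

**Lemma 6.** *Suppose steps 1 and 2 draw from unlimited iid lists. If $B$ and then $A$ are large enough, then $E\sum_j4^{KR_j}\le Ck$.*

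The next result collects the properties of the construction.

**Proposition 7.** *Let $k\le n^{1-\epsilon}$. For each $P\in\mathcal P$, there are a number $\pi\le Ce^{-ck}$ and a law $\tilde P$ with PDF $\tilde f$ satisfying*
$$
\|\tilde f-f_0\|_\infty\le Ch^m\ell^{\,s-m},
$$
*such that the output of Definition 2 is within total variation distance*
$$
C\min\{\rho_{n,k},\,k^{1/2-t/q}\}
$$
*of the law that fails with probability $\pi$ and otherwise draws from $\tilde P^k$.*

## 4 Quantile inference: conditional

Theorem 1 transfers any probability statement that holds under $P_0^k$, with error $O(\rho_{n,k})$. For example, a Kolmogorov band computed from the extracted sample covers the whole conditional distribution function with probability $1-\alpha+O(\rho_{n,k})$.

For a regression discontinuity design, take $d=d_0=1$ and extract a sample independently on each side of the cutoff. If the two limiting conditional laws agree, any level-$\alpha$ permutation test, such as that of Canay and Kamat (2018), rejects with probability at most $\alpha+O(\rho_{n,k})$. When $t\ge q/2$, this allows $k=o(n^{2s/(2s+1)})$. The nearest-neighbor condition of Bugni, Canay, and Kim (2026) is $k=o(n^{2/3})$.

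Now let $q=1$, fix $p,\alpha\in(0,1)$, and let $\xi_p$ be the $p$-quantile of $P_0$. Since the local sample is already randomized, we use the classical randomized order statistic CI. Let $W(y)$ count the extracted outcomes that are at most $y$, and let $V$ be an independent uniform variable on $(0,1)$. Let $c_\tau$ be the $\tau$-quantile of $\mathrm{Binomial}(k,p)+V$. The one-sided CIs are
$$
\{y:W(y)+V\ge c_\alpha\}\qquad\text{and}\qquad\{y:W(y)+V\le c_{1-\alpha}\}.
$$
The equal-tailed CI is their intersection with $\alpha/2$ in place of $\alpha$. Any interval may be reported if the extraction fails.

**Theorem 8.** *Apply these CIs to the output of Definition 2. The following hold uniformly over $\mathcal P$.*

1. *If $t\ge1/2$, $k\to\infty$, and $k=o(n^{2s/(2s+d)})$, then CPE tends to zero.*
2. *If $t\ge2$ and $k\asymp n^{s/(s+2d)}$, then one-sided CPE is $O(n^{-3s/(2s+4d)})$.*
3. *If $t\ge2$ and $k\asymp n^{2s/(2s+3d)}$, then two-sided CPE is $O(n^{-3s/(2s+3d)})$. For $p=1/2$, taking $k\asymp n^{4s/(4s+5d)}$ gives $O(n^{-6s/(4s+5d)})$.*

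*In each case, the finite endpoints are $\xi_p+O_p(k^{-1/2})$.*

Theorem 6 of Goldman and Kaplan (2017) gives calibrated CPE of order $n^{-3b/(2b+4d)}$ for one-sided CIs and $n^{-6b/(4b+5d)}$ for two-sided CIs at the median, up to logarithms. There $x_0$ is interior, and $b\le2$ also depends on the smoothness of the regressor density. Theorem 8 replaces $b$ by $s$, covers boundary points, and needs no smoothness of that density. Our smoothness in $x$ is imposed on the conditional PDF, whereas theirs is imposed on the quantile function.

When $s>b$, the new CIs use larger local samples, so they are both shorter and more accurate in order. As $s$ grows, the CPE exponents approach $3/2$, which is the exponent of the calibrated unconditional CI.

## 5 Conclusion

We have found the exact order of the error in converting regression data into an iid sample from a conditional law. The bias limit of local sample methods is unavoidable without smoothness in the outcome. It no longer restricts the sample size once $t\ge q/2$.

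The results concern rates. The rule is randomized, depends on $s$, $t$, and $L$, and loses a constant factor of the data, and we have not studied its finite-sample performance. Sharp constants and the treatment of entire distributions whose densities approach zero remain open.

## Appendix A: Proofs and an additional lemma

### Proof of Lemma 3

Let $\boldsymbol\Psi$ be a vector whose entries form a basis of the polynomials of degree at most $2r$, orthonormal under the law of $U$, with first entry $1$. Then $E\boldsymbol\Psi(U)=\mathbf e_1$, the first unit vector.

Partition $\mathcal X$ into $M$ congruent cubes. For points $z_1,\dots,z_M$, one in each cube, put
$$
\underline\Gamma=\frac1M\sum_j\boldsymbol\Psi(z_j)\boldsymbol\Psi(z_j)',\qquad p_j=\frac1M\boldsymbol\Psi(z_j)'\underline\Gamma^{-1}\mathbf e_1 .
$$
As the partition is refined, $\underline\Gamma$ tends to the identity and $Mp_j\to1$, uniformly over the choice of points. Fix $M$ so that the $p_j$ are always positive. Since $\sum_jp_j\boldsymbol\Psi(z_j)=\mathbf e_1$, they are probabilities that reproduce the moments of $U$ through order $2r$.

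By Assumption 1, the image of each cube under $\underline D$ has probability at least $\det\underline D/(LM)$. Take $C_1=2LM$. By Chernoff's bound, every image contains at least $N$ regressors except with probability $Me^{-N/4}$.

Form block $i$ from the $i$th observation in each image. Conditional on which image, if any, contains each regressor, the $N$ blocks are iid with a law that does not depend on this information. Select one member of each block with probabilities $p_j$. The selection does not use the outcomes, so all three claims follow. ∎

### Proof of Lemma 4

Let $Q(z)=\prod_jz_j^{\alpha_j}$ be a nonconstant monomial. If $Q(z)=z_j$ with $j>d_0$, then $EQ(\underline SU)=0$. Otherwise $\sum_j\alpha_j/m_j\ge1$, so $|EQ(\underline SU)|\le\lambda$. Thus the linear functionals represented by $u$ and $w$ in (4) are bounded uniformly in $\lambda$, and so are $u$ and $w$.

Fix $y$, and let $Q$ be the degree-$r$ Taylor polynomial at zero of $z\mapsto f(y;\bar\ell z)$. Its remainder is $O(\bar\ell^{\,s}\|z\|^s)$. Since $m_j\le s$, we have $\|\underline Sz\|^s\le C\lambda$ on $\mathcal X$. The moment identities in Lemma 3 and (4) give
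$$
\begin{aligned}
f_*(y)&=EQ(\underline SU)+O(\lambda\bar\ell^{\,s}),\\
g_u(y)&=EQ(\underline SU)+O(\bar\ell^{\,s}),\\
\lambda g_w(y)&=f_0(y)-EQ(\underline SU)+O(\lambda\bar\ell^{\,s}).
\end{aligned}
$$
By (4), $EQ(\underline SU)=f_0(y)+O(\lambda)$, which settles the uncorrected case.

Otherwise $\bar\ell\to0$ and $f_*\ge1/L$. Hence $g_u\ge1/(2L)$ for large $n$, and $f_*/g_u=1+O(\bar\ell^{\,s})$. Since $g_w$ is bounded,
$$
f_*(1+\lambda g_w/g_u)=f_*+\lambda g_w+O(\lambda\bar\ell^{\,s})=f_0+O(\lambda\bar\ell^{\,s}).\qquad∎
$$

### Proof of Lemma 5

*Boundedness.* By scaling, $|\Pi_\nu|\le C/|I_\nu|$, so $|\Delta_\nu|\le C2^{q\nu}$. The terms of (7) with at most one nonzero index are bounded by geometric sums. By (6), there are $O((\log n)^K)$ other terms. Therefore
$$
|\lambda\hat G|\le C\{c_1+N^{-1/2}(\log n)^K\},
$$
where $C$ does not depend on $c_1$, $A$, or $B$. This is at most one for small $c_1$ and large $n$.

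*Means of the factors.* The helper outcome has PDF $g_1$. Put $\zeta=|I|/\int_Ig_1$, which lies in $[1/L,L]$. For $v\in\{u,w\}$, Assumption 3 gives $\|g_v\|_{C^t(I)}\le C$. The kernel $\Pi_\nu$ reproduces the Taylor polynomial of $g_v$ at $y$, so
$$
E\bigl[v(Z)\,|I|\,\Pi_\nu(y,Y')\bigr]=\zeta\int\Pi_\nu(y,y')g_v(y')\,dy'=\zeta g_v(y)+O(\eta_i^t2^{-t\nu}).
$$
Thus the numbers $b_{v,\nu}=E[v(Z)\Delta_\nu(Y')]$ satisfy
$$
\sum_{\nu\ge0}b_{v,\nu}=\zeta g_v(y),\qquad |b_{v,0}|\le C,\qquad |b_{v,\nu}|\le C\eta_i^t2^{-t\nu}\quad(\nu\ge1).
$$

*Truncation.* By independence, the inner sum in (7) has mean $\sum_{\boldsymbol\nu\in\mathcal N_j}b_{w,\nu_1}\prod_{l=2}^jb_{u,\nu_l}$. The same sum over all $\boldsymbol\nu$ equals $\zeta g_w(y)\{\zeta g_u(y)\}^{j-1}$. The zero vector belongs to $\mathcal N_j$ because $\lambda\le c_1$.

Recall that $\eta_i\le C2^iN^{-1/q}$. The omitted terms with one nonzero index total at most
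$$
C\eta_i^t\lambda^{t/q}\le C2^{ti}\beta .
$$
For the others, use $\sum_{|\boldsymbol\nu|>x}2^{-t|\boldsymbol\nu|}\le C(1+\max\{x,0\})^K2^{-tx}$, valid for all real $x$. They total at most
$$
C\eta_i^{2t}(\log n)^K(\lambda N^{1/2})^{t/q}\le C4^{ti}\beta\,N^{-t/(2q)}(\log n)^K\le C4^{ti}\beta .
$$
The binomial theorem and $K\ge2t$ now give
$$
E\hat G=\frac{g_w(y)}{g_u(y)}\Bigl[1-\{1-\zeta g_u(y)\}^K\Bigr]+O(2^{Ki}\beta).
$$

*The remainder.* Since $m<s$, we have $s>1$. Also $Eu(Z)=1$, so both $g_u$ and $g_1$ equal $f_0+O(\bar\ell)$. On $I$, the function $f_0$ varies by $O(\eta_i^{\min\{t,1\}})$. By (6),
$$
|1-\zeta g_u(y)|^K\le C2^{Ki}n^{-c_2K}\le C2^{Ki}\beta .\qquad∎
$$

### Proof of Lemma 6

For a level-$i$ cube $I$, let $H_I$ be its number of pool-$i$ helpers. Let $D_I$ be the number of candidates that reach it, and let $O_I=(D_I-\lfloor H_I/K\rfloor)_+$ be the number it leaves unserved.

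Because the list sizes are Poisson, all the $H_I$ and the level-0 counts $D_I$ are mutually independent. It follows that $D_I$ is independent of $H_I$ at every level, and that the $O_I$ within a level are independent.

The count $H_I$ is Poisson with mean at least $2^{-i-2}N\eta_i^q/L\ge B/(4L)$. For large $B$,
$$
E\,2^{-\lfloor H_I/K\rfloor}\le2\exp\{-(1-2^{-1/K})B/(4L)\}\le\vartheta,\qquad \vartheta=2^{-q-2}4^{-K}.
$$
At level 0, $D_I$ is Poisson with mean at most $\mu=8kL\eta_0^q\le2^{q+3}LBk/N$. Choose $A$ so that $\mu\le1/2$.

Let $e_i$ be the maximum of $E(2^{D_I}-1)$ over level-$i$ cubes. Then $e_0\le e^\mu-1\le2\mu\le1$. The inequality
$$
2^{O_I}-1\le(2^{D_I}-1)\,2^{-\lfloor H_I/K\rfloor}
$$
gives $E(2^{O_I}-1)\le\vartheta e_i$. Each parent receives the overflow of $2^q$ children, so by induction $e_i\le1$ and
$$
e_{i+1}\le(1+\vartheta e_i)^{2^q}-1\le2^{q+1}\vartheta e_i=e_i/(2\cdot4^K).
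$$

Each level has at most $\eta_0^{-q}$ cubes, and $D_I\le2^{D_I}-1$. The expected number of candidates with $R_j\ge i$ is therefore at most $16Lk(2\cdot4^K)^{-i}$. The bound on $O_I$ gives the same conclusion for $i=i_1+1$. Multiplying by $4^{Ki}$ and summing yields $E\sum_j4^{KR_j}\le32Lk$. ∎

### Proof of Proposition 7

Bounded $n$ is covered by enlarging the constants. In the uncorrected case, the output given success is exactly iid with PDF $f_*$. Failure has probability at most $Ce^{-ck}$, and Lemma 4 gives the claim. Assume from now on that $t>0$ and $m<s$.

Extend both lists from Lemma 3 to unlimited iid lists with fictitious draws, using an entirely fictitious list if the lemma's event does not occur. Continue to report failure for a shortage of candidates or of acceptances, but ignore a shortage of helpers. The pool sizes have total mean at most $N/2$. This modification therefore changes the output with probability at most $Ce^{-cN}$, which is at most $C\lambda\beta$ by (6).

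Take $A$ large enough that $a_*\in[1/4,3/4]$. Consider the ideal procedure that accepts each candidate $Y_j$ independently with probability $a_*(Y_j)$. Given the number of candidates and the acceptance indicators, its accepted values are iid with PDF
$$
\tilde f=f_*a_*\Big/\int f_*a_* .
$$
By Lemma 4, $\|\tilde f-f_0\|_\infty\le C\lambda\bar\ell^{\,s}\le Ch^m\ell^{s-m}$. The number accepted is Poisson with mean at least $2k$. Hence the ideal procedure fails with probability $\pi\le Ce^{-ck}$, and given success it draws from $\tilde P^k$.

To compare the two procedures, condition on the candidates, the pool sizes, and the level-$i$ cube containing each pool-$i$ helper. This determines the assignment in step 3. The helpers remain independent, each following the helper distribution conditioned on its cube.

Since the groups are disjoint, the actual acceptance indicators are conditionally independent. By Lemma 5, their probabilities $a_j$ satisfy
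$$
|a_j-a_*(Y_j)|\le C\lambda\beta\,2^{KR_j}.
$$
This also holds for an unserved candidate. In that case the left side is $O(\lambda)$, while $2^{KR_j}\beta\ge2^{-j_0K}\eta_0^{-K}\beta\ge c$ by (6).

By (1), Jensen's inequality, and Lemma 6, the two procedures are within total variation distance
$$
C\lambda\beta\Bigl(E\sum_j4^{KR_j}\Bigr)^{1/2}\le C\sqrt k\,\lambda\beta .
$$
This is at most $C\rho_{n,k}$ by (5). It is also at most $Ck^{1/2-t/q}$, because $\lambda\le1$ and $N\ge k$. ∎

### Proof of Theorem 1: upper bound

Take $\epsilon=d/(2s+d)$. By (1), $\mathrm{TV}(\tilde P^k,P_0^k)\le C\rho_{n,k}$. So Proposition 7 holds with $P_0$ in place of $\tilde P$ and error $C\rho_{n,k}$. It remains to remove the failure probability, which matters when $k$ is small.

For $j=0,1,\dots$, let $n_j=\lfloor2^{-j-1}n\rfloor$ and $k_j=2^jk$. Let $J$ be the first index with $k_J>n_J^{1-\epsilon}$. For each $j<J$, run Definition 2 with target size $k_j$ on a separate block of $n_j$ observations. Return the first $k$ values of the first successful run. If there is none, return $Y_1,\dots,Y_k$.

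Since $\rho_{n,k}$ is the larger of two monomials in $n$ and $k$, we have $\rho_{n_j,k_j}\le C^{j+1}\rho_{n,k}$ for $j<J$. The definition of $J$ gives $k\ge4^{-J-1}n^{2s/(2s+d)}$. Since $\rho_{n,k}\ge\sqrt k\,h^s$, it follows that $1\le C^{J+1}\rho_{n,k}$.

Let $\mathcal E_j$ be the error of the procedure started at run $j$, counting failure of all runs as an error. Then $\mathcal E_J\le1$, and independence of the blocks gives
$$
\mathcal E_j\le C\rho_{n_j,k_j}+\pi_j\mathcal E_{j+1},\qquad \pi_j\le Ce^{-c2^j}.
$$
Consequently,
$$
\mathcal E_0\le C\rho_{n,k}\sum_{j\ge0}C^{j}\prod_{i<j}Ce^{-c2^i}\le C\rho_{n,k}.\qquad∎
$$

### Lemma for proving the lower bound

**Lemma 9.** *For odd $k$, let $H(v)$ be the expected sign of a sum of $k$ iid $\pm1$ variables with mean $v$. Then $H$ is odd and increasing, and $H'(v)\ge c\sqrt k$ for $|v|\le k^{-1/2}$.*

*Proof.* Oddness follows by symmetry. Differentiating the binomial tail gives
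$$
H'(v)=k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-v^2)^{(k-1)/2}.
$$
Stirling's formula and $(1-1/k)^{k-1}\ge e^{-1}$ complete the proof. ∎

### Proof of Theorem 1: lower bound

The deficiency is nondecreasing in $k$, and $\rho_{n,k}\le C\rho_{n,k-1}$ for $k\ge2$. We may therefore take $k$ odd.

Fix a smooth function $\chi$ supported in $(-1,1)^d$, with $0\le\chi\le1$ and $\chi(0)=1$. Below, $c_0\le1/(4d)$ is a small constant that ensures membership in $\mathcal P$. The constant $\theta\le1/8$ is chosen last in each step.

**Step 1: $\delta_{n,k}\ge c\min\{1,\sqrt k\,h^s\}$.** Let $X$ be uniform, and take
$$
f^\pm(y;x)=1\pm a\,\chi\bigl(x/(\theta h)\bigr)\cos(2\pi y_1),\qquad a=c_0\min\{(\theta h)^s,k^{-1/2}\}.
$$
Both laws belong to $\mathcal P$. By (1), the two laws of the data are within distance $Ca\{n(\theta h)^d\}^{1/2}=C\theta^{d/2}a\sqrt k$.

At $x=0$, the sign of the cosine has mean $\pm2a/\pi$. By Lemma 9, the two target laws $P_0^k$ are at distance at least $ca\sqrt k$. A rule cannot increase total variation distance, so
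$$
2\delta_{n,k}\ge(c-C\theta^{d/2})\,a\sqrt k,
$$
with $c$ and $C$ free of $\theta$. Taking $\theta$ small proves the claim.

This proves the lower bound when $\ell=h$ or $n$ is bounded. Assume from now on that $\ell=(h^m/n)^\omega>h$ and that $n$ is large.

**Step 2: a family with many unknown signs.** For the rest of this proof, put
$$
\lambda=(\theta h/\ell)^m,\qquad g(z)=\Bigl(\lambda-\sum_j|z_j|^{m_j}\Bigr)\chi(z),\qquad z\in[0,\infty)^{d_0}\times\mathbb R^{d-d_0}.
$$
Each $|z_j|^{m_j}$ is either a polynomial on this set or equals $|z_j|^s$. Hence $\|g\|_{C^s}\le C$. Also $|g|\le d$ and $g\le\lambda=g(0)$.

The function $g(x/\ell)$ vanishes outside a set of uniform probability $\ell^d$. It is nonpositive outside the box
$$
\mathcal B=\{x\in\mathcal X:|x_j|\le\ell\lambda^{1/m_j}\text{ for all }j\},\qquad P(U\in\mathcal B)=\ell^d\lambda^{d/m}=\theta^dk/n .
$$

Partition $\mathcal Y$ into $M$ congruent cubes, called cells, where
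$$
\frac{n\ell^d}{\theta\lambda}\le M\le2^q\frac{n\ell^d}{\theta\lambda}.
$$
In particular $M\ge k/\theta$. Fix a smooth $\psi$ supported in $(0,1)^q$, with $0\le\psi\le1$ and integral $\bar\psi>0$. Let $\psi_j$ be its copy rescaled to cell $j$, with the same height. Put
$$
a=c_0\min\{\ell^s,\ M^{-t/q},\ (\lambda\sqrt k)^{-1}\}.
$$
For fixed $\theta$, the definition of $\ell$ gives $M^{-t/q}\asymp\ell^s$, including when $t=0$. Therefore
$$
a\lambda\sqrt k\asymp\min\{1,\rho_{n,k}\}.\tag{8}
$$

For $\boldsymbol\sigma\in\{-1,1\}^M$, let $P_{\boldsymbol\sigma}$ have density proportional to
$$
v_{\boldsymbol\sigma}(x,y)=1+a\,g(x/\ell)\sum_j\sigma_j\psi_j(y)\in[3/4,5/4]
$$
with respect to the uniform law on $\mathcal X\times\mathcal Y$. With $\bar\sigma=M^{-1}\sum_j\sigma_j$, its conditional PDF is $v_{\boldsymbol\sigma}(x,y)/\{1+a\bar\psi\bar\sigma g(x/\ell)\}$. Since $a\ell^{-s}\le c_0$ and $aM^{t/q}\le c_0$, every $P_{\boldsymbol\sigma}$ belongs to $\mathcal P$ when $c_0$ is small.

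Draw $\boldsymbol\sigma$ uniformly. For outputs $Y_1^*,\dots,Y_k^*$, consider the statistic
$$
\Xi=\operatorname{sign}\Bigl(\sum_{i=1}^k\sigma_{j(i)}\Bigr),
$$
where $j(i)$ is the cell containing $Y_i^*$. We compare its mean under true sampling with its mean under an arbitrary rule. In Steps 3 and 4, $c$ and $C$ do not depend on $\theta$.

**Step 3: true draws.** Put $\varepsilon=a\lambda\bar\psi\le1/(4\sqrt k)$. Given $\boldsymbol\sigma$, the signs $\sigma_{j(i)}$ are iid with mean
$$
v=\frac{\bar\sigma+\varepsilon}{1+\varepsilon\bar\sigma},\qquad\text{so}\qquad v-\bar\sigma=\frac{\varepsilon(1-\bar\sigma^2)}{1+\varepsilon\bar\sigma}\in[0,2\varepsilon].
$$
By Chebyshev's inequality, $|\bar\sigma|\le1/(2\sqrt k)$ with probability at least $1-4k/M\ge1/2$. On this event, $v-\bar\sigma\ge\varepsilon/2$ and $|v|\le k^{-1/2}$. Since $EH(\bar\sigma)=0$, Lemma 9 gives
$$
E\,\Xi=E\{H(v)-H(\bar\sigma)\}\ge c\,a\lambda\sqrt k .\tag{9}
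$$

**Step 4: draws produced by a rule.** Replace the data by a Poisson process with intensity $2n\,v_{\boldsymbol\sigma}$ relative to the uniform law. It has at least $n$ points except with probability $e^{-cn}$. Running a rule on $n$ randomly chosen points thus increases its error by at most $e^{-cn}$.

The Poisson likelihood factors over cells, so the $\sigma_j$ are independent given the process. The posterior log odds of $\sigma_j=1$ are
$$
\sum_{i:\,Y_i\in\text{cell }j}\log\frac{1+ag(X_i/\ell)\psi_j(Y_i)}{1-ag(X_i/\ell)\psi_j(Y_i)}\;-\;\frac{4na\bar\psi}{M}\,E\,g(U/\ell).
$$
A summand is nonpositive if $X_i\notin\mathcal B$, and it is at most $4a\lambda$ otherwise. The last term has absolute value at most $4da\,n\ell^d/M\le4d\theta a\lambda$.

Let $N_j$ count the points with $X_i\in\mathcal B$ and $Y_i$ in cell $j$. The posterior mean $\mu_j$ of $\sigma_j$ is the hyperbolic tangent of half the log odds, so
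$$
\mu_j^+=\max\{\mu_j,0\}\le2a\lambda(N_j+d\theta).
$$
Given $\boldsymbol\sigma$, $N_j$ is Poisson with mean at most $3\theta k/M\le1$. Hence $E\sum_jN_j^2\le6\theta k$.

Now condition on the process and the outputs. The rule does not see $\boldsymbol\sigma$, so the posterior is unchanged. The statistic $\Xi$ depends only on the signs in a set $\mathcal J$ of at most $k$ cells, and it is nondecreasing in each of them. Replacing each $\mu_j$ by $\mu_j^+$ can therefore only increase its mean. Its mean under fair signs is zero. By (1), its conditional mean is at most $(2\sum_{j\in\mathcal J}(\mu_j^+)^2)^{1/2}$. Taking expectations,
$$
E\,\Xi\le4a\lambda\Bigl(E\sum_jN_j^2+kd^2\theta^2\Bigr)^{1/2}\le C\sqrt\theta\,a\lambda\sqrt k .\tag{10}
$$

Since $|\Xi|\le1$, (9) and (10) imply
$$
2(\delta_{n,k}+e^{-cn})\ge(c-C\sqrt\theta)\,a\lambda\sqrt k .
$$
Take $\theta$ small and apply (8). The exponential term is negligible because $\rho_{n,k}\ge n^{-s/d}$. ∎

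### Proof of Corollary 2

Put $\varsigma=\omega(s-m)$. Then $\rho_{n,k}$ is the larger of $\sqrt k\,h^s$ and $\sqrt k\,h^m(h^m/n)^\varsigma$. These are positive powers of $k/n^{\kappa_1}$ and $k/n^{\kappa_2}$, respectively, where
$$
\kappa_1=\frac{2s}{2s+d},\qquad \kappa_2=\frac{2m+2(m+d)\varsigma}{d+2m+2m\varsigma}.
$$
By Theorem 1, $\kappa=\min\{\kappa_1,\kappa_2\}$.

Substituting for $\varsigma$ shows that $\kappa_2$ is the fraction in (3) evaluated at $\gamma=q/t$. That fraction is a ratio of linear functions of $\gamma$. It equals $\kappa_1$ at $\gamma=2$ and tends to $2m/(2m+d)$ as $\gamma\to\infty$. It is therefore constant if $m=s$ and strictly decreasing if $m<s$. ∎

### Proof of Theorem 8

The CIs are exact under $P_0^k$. Part 1 follows from Proposition 7 and (1), since $\rho_{n,k}\to0$ by the proof of Corollary 2.

For the three choices of $k$ in parts 2 and 3, $h^s$ has order $k^{-2}$, $k^{-3/2}$, and $k^{-5/4}$, respectively. Since $t\ge2$, we have $k^{-t}=O(h^s)$ and hence $\ell\asymp h$. By Proposition 7, up to an error of $O(k^{-3/2})$, the count $W(\xi_p)$ is $\mathrm{Binomial}(k,\tilde p)$ with $\tilde p=p+O(h^s)$.

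Let $\Gamma(v)$ be the coverage probability when this count is $\mathrm{Binomial}(k,v)$, so $\Gamma(p)=1-\alpha$. Differentiating the binomial likelihood gives $|\Gamma'|\le C\sqrt k$ and $|\Gamma''|\le Ck$ near $p$. One-sided CPE is therefore $O(\sqrt k\,h^s+k^{-3/2})$.

For the equal-tailed CI, we show that $\Gamma'(p)=O(1)$. Write $\sigma_k^2=kp(1-p)$, let $\phi$ be the standard normal PDF, and let $z_\tau$ be its $\tau$-quantile. The Berry–Esseen theorem gives $c_\tau=kp+z_\tau\sigma_k+O(1)$.

The probability that the count plus $V$ exceeds $c_\tau$ is a convex combination of two binomial tail probabilities with indices $j=c_\tau+O(1)$. By the local limit theorem, the derivative of each at $v=p$ is
$$
k\,P\{\mathrm{Binomial}(k-1,p)=j-1\}=k\,\phi(z_\tau)/\sigma_k+O(1).
$$
The leading terms for $\tau=\alpha/2$ and $\tau=1-\alpha/2$ cancel, so $\Gamma'(p)=O(1)$. If $p=1/2$, then $\Gamma(v)=\Gamma(1-v)$ and $\Gamma'(p)=0$.

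Two-sided CPE is thus $O(h^s+kh^{2s}+k^{-3/2})$, with the first term absent at the median. Each stated choice of $k$ makes the relevant bound $O(k^{-3/2})$, which gives the rates in the theorem.

Finally, the endpoints are order statistics with indices $kp+O(\sqrt k)$. In every case $\rho_{n,k}\to0$, so the sample is within $o(1)$ of $P_0^k$ in total variation. Since $f_0\ge1/L$, the endpoints are $\xi_p+O_p(k^{-1/2})$. ∎
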